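\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,latexsym,amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\wt}{\widetilde}
\newcommand{\rf}{\bigskip\noindent}

\begin{document}

\title{Sums of rank one transfer matrices\\ of least total degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least total McMillan degree of strictly proper matrices of
rank one that add up to a given strictly proper transfer matrix of degree
$\delta\ge1$. Over an infinite field it is at most $3\delta-2$, and for
resolvents we determine it exactly from the Jacobson normal form. Over a
fixed finite field its maximum is $2\delta\log^*\delta+O(\delta)$. For
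every strictly proper matrix over a finite field we give a formula in
terms of Hankel ranks, which is correct up to an absolute constant factor
and is asymptotically exact when the total degree is large compared with
$\delta$.
\end{abstract}

\section{Introduction}

Let $T$ be a strictly proper rational matrix over a field $K$, with
McMillan degree $\delta(T)$. A common way to realize $T$ is to split it
into simple summands and to connect their realizations in parallel. If all
poles are simple and lie in $K$, the method of Gilbert (1963) splits $T$
into $\delta(T)$ matrices of rank one and degree one. Multiple poles were
treated by Kalman (1965). Arbitrary fields were treated by Ito, Schmale and
Wimmer (2001), with a view to sequential circuits and convolutional codes.
These authors also arrive at matrices of rank one, one for each block of
the Jordan or Jacobson normal form. But the summands of $T$ are only the
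strictly proper parts of those matrices, and taking the strictly proper
part can raise the rank from one to the order of the block.

How many states are needed if the summands themselves must have rank one?
We define the \emph{rank one degree} of $T$ as
\begin{equation}\label{eq:rho}
 \rho(T)=\min\Bigl\{\sum_i\delta(W_i)\;:\;T=\sum_iW_i,\;
 W_i\text{ strictly proper},\;\rank W_i=1\Bigr\},
\end{equation}
where ranks are taken over $K(s)$. It is the least dimension of a parallel
connection of rank one systems with transfer matrix $T$.

We know of no earlier study of \eqref{eq:rho}, but three lines of work are
related to it. The first is the one just described, which gives
$\rho(T)=\delta(T)$ in Gilbert's case. The second realizes $T$ column by
column (Kailath 1980: Chapter 6). More economically, one factors the
numerator of $T$ through a minimal basis in the sense of Forney (1975);
such factorizations are studied by Dmytryshyn, Dopico and Van Dooren
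(2023). If $d$ is the least common denominator of $T$, this gives
\begin{equation}\label{eq:old}
 \rho(T)\le \rank T\cdot\deg d ,
\end{equation}
a bound that can be as large as $\delta(T)^2$. The third line concerns
products in place of sums. Zuidwijk (1997) showed that a nonconstant
complex rational matrix $W$ with $W(\infty)=I$ is a product of at most
$2\delta(W)-1$ factors of degree one; see also Bart et al.\ (2008). As in
our problem, simple building blocks are paid for with additional poles
that cancel.

It turns out that the answer depends on the size of the field. In
Section~4 we show that $\rho(T)\le3\delta(T)-2$ if $K$ is infinite and
$T\ne0$, and we find the exact value for every resolvent $(sI-A)^{-1}$
over such a field. It is $3n-2$ for the companion matrix of an irreducible
polynomial of degree $n$, and $3k-4$ for a Jordan block of order $k\ge3$.
Over a finite field there is no linear bound. For both of these matrices,
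taken of order $N$, the value is $2N\log^*N+O(N)$, where $\log^*$ is the
iterated logarithm to the base $|K|$. This is a special case of the main
result, Theorem~\ref{thm:fin} with Corollary~\ref{cor:fin}. The theorem
estimates $\rho(T)$ for every $T$ over a finite field. It combines the
Jacobson blocks of $T$ with the Hankel matrices of Ho and Kalman (1966).

Two ideas in Section~5 have precedents elsewhere. The repeated passage to
moduli of logarithmic degree is familiar from multiplication algorithms in
finite fields (Lempel, Seroussi and Winograd 1983). Counting separately on
rapidly growing scales is familiar from lower bounds for
superconcentrators of bounded depth (Pudl\'ak 1994).

\section{Jacobson components}

A \emph{prime power} is a polynomial $u=p^k$, where $p\in K[s]$ is monic
and irreducible and $k\ge1$. Let $f_1,\dots,f_r$, $r=\rank T$, be the
monic denominators in the Smith-McMillan form of $T$. Then
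$\delta(T)=\sum\deg f_i$ is the dimension of a minimal realization
$T=H(sI-F)^{-1}G$ (Coppel 1974). The prime powers in the factorizations of
the $f_i$, listed with repetitions, will be called the \emph{elementary
divisors} of $T$. They are also the elementary divisors of $F$. We write
$C(p)$ for the companion matrix of $p$, $J(u)$ for the Jacobson block with
the single elementary divisor $u$, and $\pi_-$ for the projection onto the
strictly proper part. We start from the following result of Ito, Schmale
and Wimmer (2001: Sections 4 and 5).

\begin{theorem}\label{thm:isw}
Let $T$ be strictly proper with elementary divisors $u_1,\dots,u_m$. There
are polynomial vectors $h_i,g_i$ such that
\begin{equation}\label{eq:comp}
 T=\sum_{i=1}^m\pi_-w_i,\qquad w_i=h_i\,\frac1{u_i}\,g_i^T .
\end{equation}
The matrix $\pi_-w_i$ has a minimal realization with state matrix
$J(u_i)$, and the direct sum of these realizations is a minimal
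realization of $T$.
\end{theorem}

We call the matrices $\pi_-w_i$ the \emph{Jacobson components} of $T$. They
are not unique, and any fixed choice will do. A part of a minimal direct
sum is again minimal. Hence a sum of some of the components has exactly
the corresponding $u_i$ as its elementary divisors. We put
\[
 T^{>D}=\sum_{\deg u_i>D}\pi_-w_i .
\]
If $u_i=s-\lambda$, then
$\pi_-w_i=h_i(\lambda)g_i(\lambda)^T/(s-\lambda)$ has rank one. Thus
\begin{equation}\label{eq:gilbert}
 \rho(T)=\delta(T)\quad\text{if all elementary divisors of $T$ have
 degree }1 .
\end{equation}

\section{Notation}

For a rational matrix $X$ and a prime power $u=p^k$ let $\nu_u(X)$ be the
number of denominators in the Smith-McMillan form of $X$ that are
divisible by $u$. Put $\Lambda(u)=\deg p$. For strictly proper $X$ we then
have
\begin{equation}\label{eq:delta}
 \delta(X)=\sum_u\Lambda(u)\,\nu_u(X),
\end{equation}
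where $u$ runs through all prime powers. If $X$ has rank one and least
common denominator $f$, then $\nu_u(X)$ is $1$ or $0$ according as $u$
divides $f$ or not. A function $\varphi$ of matrices is
\emph{subadditive} if $\varphi(X\pm Y)\le\varphi(X)+\varphi(Y)$. On
strictly proper matrices the functions $\rank\le\delta\le\rho$ are
subadditive.

\begin{lemma}\label{lem:nu}
The function $\nu_u$ is subadditive, $\nu_u(X)\le\rank X$, and
$\nu_u(\pi_-X)=\nu_u(X)$.
\end{lemma}

\begin{proof}
Let $u=p^k$. It suffices to show that $\nu=\nu_u(X)$ is the least rank of
a rational matrix $Z$ such that $p^{k-1}(X-Z)$ has no pole at $p$. We may
assume that $X$ is in Smith-McMillan form, with the $\nu$ denominators
divisible by $u$ in the first places. These $\nu$ diagonal entries form an
admissible $Z$. For any admissible $Z$ the leading $\nu\times\nu$ block of
$p^{k-1}Z$ is $\Delta+E$, where $E$ has no pole at $p$ and $\Delta$ is
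diagonal with a pole at $p$ in each diagonal entry. Since
$\det(I+\Delta^{-1}E)\equiv1 \pmod p$, this block is nonsingular.
\end{proof}

In particular, the strictly proper matrices of a given size whose
elementary divisors all have degree at most $D$ are closed under sums and
differences. We call such matrices \emph{$D$-smooth}.

For $X=\sum_{i\ge1}C_is^{-i}$ and an integer $D\ge1$ we define the Hankel
rank
\[
 \eta_D(X)=\rank\,(C_{i+j-1})_{i,j=1}^D .
\]
It is subadditive, nondecreasing in $D$, and at most $\delta(X)$. All
constants implied by the symbol $O$ are absolute. In particular they do
not depend on $K$.

\section{The case of a large field}

For a prime power $u=p^k$ we set
\[
 \omega(u)=\begin{cases}
  3\deg u-2&\text{if }\deg p\ge2,\\
  3k-4&\text{if }\deg p=1,\ k\ge3,\\
  2k-1&\text{if }\deg p=1,\ k\le2 .
 \end{cases}
\]

\begin{theorem}\label{thm:large}
Let $T$ be strictly proper with elementary divisors $u_1,\dots,u_m$. Over
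every field
\begin{equation}\label{eq:low}
 \rho(T)\ge\sum_{i=1}^m\omega(u_i)-2\bigl(\delta(T)-\rank T\bigr).
\end{equation}
If $|K|\ge\deg u_i-1$ for all $i$, then
\begin{equation}\label{eq:up}
 \rho(T)\le\sum_{i=1}^m\omega(u_i),
\end{equation}
and equality holds when $T=(sI-A)^{-1}$ is a resolvent.
\end{theorem}

For $T\ne0$ the right side of \eqref{eq:up} is at most $3\delta(T)-2$.
Summands with poles other than those of $T$ are essential here. The
resolvent of $C(p)$, $\deg p=n$, has rank $n$. If only powers of $p$ were
admitted as denominators, it would require total degree $n^2$.

We prepare the proof with two lemmas, both valid over any field. The first
replaces the projection $\pi_-$ by an auxiliary denominator.

\begin{lemma}\label{lem:aux}
Let $X=\pi_-(hf^{-1}g^T)$, where $h,g$ are polynomial vectors and
$\deg f=N\ge1$. Let $e\in K[s]$ be coprime to $f$, with $\deg e\ge N-1$.
Then $X=W+Y$ with strictly proper $W$ and $Y$ such that
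\[
 \rank W\le1,\qquad \delta(W)\le N+\deg e,\qquad \delta(Y)\le\deg e .
\]
Moreover $eY$ is polynomial, and $\nu_u(Y)\le1$ for all $u$.
\end{lemma}

\begin{proof}
Let $\wt h$ and $\wt g$ be the remainders of $eh$ and $g$ modulo $f$, and
put
\[
 W=\wt h\,\frac1{fe}\,\wt g^{\,T},\qquad Y=X-W .
\]
The numerator of $W$ has degree at most $2N-2$, so $W$ is strictly proper.
Since $ehg^T\equiv\wt h\wt g^{\,T}\pmod f$, the matrix $eY$ is polynomial.
Thus $\nu_u(Y)=0$ unless $u\mid e$, and in that case
$\nu_u(Y)\le\nu_u(X)+\nu_u(W)\le1$. Now apply \eqref{eq:delta}.
\end{proof}

Let
\[
 \gamma(X)=\sum_{\deg u=1}\nu_u(X)
\]
be the number of elementary divisors of $X$ that are powers of a linear
polynomial. By \eqref{eq:delta} and Lemma~\ref{lem:nu}, both $\gamma$ and
$\delta-\gamma$ are subadditive.

\begin{lemma}\label{lem:gamma}
If $X$ is strictly proper, then $\rho(X)\ge2\rank X-\gamma(X)$.
\end{lemma}

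\begin{proof}
Let $X=\sum W_i$ be a decomposition as in \eqref{eq:rho}, and let $X'$ be
the sum of the terms with $\gamma(W_i)\ge1$. There are at least $\rank X'$
of them. Their total degree is therefore
\begin{align*}
 \sum\gamma(W_i)+\sum(\delta-\gamma)(W_i)
 &\ge\rank X'+\delta(X')-\gamma(X')\\
 &\ge2\rank X'-\gamma(X').
\end{align*}
The other terms have $\gamma(W_i)=0$, so $\gamma(X')\le\gamma(X)$. Each of
them has degree at least $2$, and their number is at least
$\rank X-\rank X'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:large}}]
For \eqref{eq:up} it is enough to treat one component
$X=\pi_-(hp^{-k}g^T)$. Let $N=k\deg p$.

If $\deg p\ge2$, we apply Lemma~\ref{lem:aux} with a product $e$ of $N-1$
distinct monic linear polynomials. By \eqref{eq:gilbert},
$\rho(X)\le(2N-1)+(N-1)$.

Now let $\deg p=1$. The case $k=1$ is \eqref{eq:gilbert}. If $k=2$, write
$h\equiv h_0+h_1p$ and $g\equiv g_0+g_1p\pmod{p^2}$ with constant vectors.
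Then
\[
 X=h_0\,p^{-2}(g_0+g_1p)^T+h_1\,p^{-1}g_0^T ,
\]
so $\rho(X)\le3$. If $k\ge3$, let $e$ be a product of $k-3$ distinct monic
linear polynomials different from $p$. Write
\[
 eh=\wt h+p^{k-1}\widehat h,\qquad g=\wt g+p^{k-1}\widehat g,\qquad
 \deg\wt h,\;\deg\wt g\le k-2 .
\]
Then $W=\wt h\,(p^ke)^{-1}\wt g^{\,T}$ is strictly proper of degree at most
$2k-3$, and
\[
 Y=X-W=\pi_-\,\frac{\widehat h\,g^T+\wt h\,\widehat g^{\,T}}{pe}.
\]
Hence $Y$ is $1$-smooth and $\nu_p(Y)\le2$. For $u\mid e$ we have
$\nu_u(Y)\le\nu_u(W)\le1$. So $\rho(Y)=\delta(Y)\le k-1$, and
$\rho(X)\le3k-4$.

We turn to \eqref{eq:low}. Let $T=\sum W_j$ attain the minimum in
\eqref{eq:rho}. Put $\epsilon_i=1$ if $u_i$ is a power of a linear
polynomial, and $\epsilon_i=0$ otherwise. Call $u_i$ \emph{small} if
$\epsilon_i=1$ and $\deg u_i\le2$, and \emph{large} otherwise.

Fix $p$, and let $k_1\ge k_2\ge\cdots$ be the exponents of the large
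elementary divisors that are powers of $p$. Since
$\nu_{p^{k_a}}(T)\ge a$, at least $a$ of the $W_j$ have a denominator
divisible by $p^{k_a}$. Hence we can assign to $p^{k_1},p^{k_2},\dots$ in
turn distinct terms $W_j$ whose denominators they divide. We do this for
every $p$, and we let $B$ be the set of all indices $j$ that were used. The
elementary divisors assigned to one term are pairwise coprime. Therefore
\begin{equation}\label{eq:B}
 \sum_{j\in B}(\delta-\gamma)(W_j)\ge
 \sum_{u_i\text{ large}}(\deg u_i-\epsilon_i).
\end{equation}
The matrix $X=T-\sum_{j\in B}W_j$ satisfies
\[
 \rank X\ge\rank T-|B|,\qquad
 \gamma(X)\le\sum_i\epsilon_i+\sum_{j\in B}\gamma(W_j),
\]
and $|B|$ does not exceed the number of large $u_i$. From
Lemma~\ref{lem:gamma} and \eqref{eq:B} we obtain
\begin{align*}
 \rho(T)&\ge\sum_{j\in B}\delta(W_j)+2\rank X-\gamma(X)\\
 &\ge2\rank T+\sum_{u_i\text{ large}}(\deg u_i-2-2\epsilon_i)
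   -\sum_{u_i\text{ small}}1\\
 &=2\rank T+\sum_i\bigl(\omega(u_i)-2\deg u_i\bigr).
\end{align*}
This is \eqref{eq:low}. For a resolvent we have $\delta(T)=\rank T$, and
the two bounds agree.
\end{proof}

\section{Reduction to poles of small degree over a finite field}

In this section $K$ has $Q$ elements. We define
\[
 \tau_0=1,\qquad\tau_{j+1}=Q^{\tau_j},\qquad
 \log^*x=\min\{j\ge0:\tau_j\ge x\}.
\]
For a strictly proper $T$ with a fixed decomposition \eqref{eq:comp} we put
\begin{equation}\label{eq:sigma}
 T_j=T^{>\tau_j},\qquad \sigma_j=\eta_{\tau_j}(T_j),\qquad
 \sigma(T)=\sum_{j\ge0}\sigma_j .
\end{equation}
Thus $\sigma_j$ is found by discarding the Jacobson blocks of order at most
$\tau_j$ and taking the rank of a Hankel matrix with $\tau_j$ block rows
and columns. It vanishes for $j\ge\log^*\delta(T)$.

\begin{theorem}\label{thm:fin}
There is an absolute constant $c$ such that every strictly proper matrix
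$T$ over a finite field satisfies
\begin{equation}\label{eq:main}
 2\sigma-c\,\delta\;\le\;\rho(T)\;\le\;
 2\sigma+c\,\bigl(\delta+\sqrt{\delta\sigma}\,\bigr),
\end{equation}
where $\delta=\delta(T)$ and $\sigma=\sigma(T)$.
\end{theorem}

Since also $\rho(T)\ge\delta$, the theorem shows that $\rho(T)$ agrees with
$\delta+\sigma$ up to an absolute constant factor, and that
$\rho(T)/(2\sigma)\to1$ whenever $\rho(T)/\delta\to\infty$. In the
following two cases the square root is not needed.

\begin{corollary}\label{cor:fin}
Let $K$ be finite.

\smallskip\noindent
{\rm(a)} If the elementary divisors of $A\in K^{N\times N}$ have degrees
$N_1,\dots,N_m$, then
\[
 \rho\bigl((sI-A)^{-1}\bigr)=2\sum_{i=1}^mN_i\log^*N_i+O(N).
\]
{\rm(b)} Let $1\le r\le N$. The maximum of $\rho(T)$ over all strictly
proper $T$ of degree $N$ and rank at most $r$ is
\[
 2N\bigl(\log^*N-\log^*(N/r)\bigr)+O(N).
\]
\end{corollary}

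For $r=N$, part (b) gives the maximum $2N\log^*N+O(N)$ over all matrices
of degree $N$. It also shows that $\rho(T)=O(N)$ as long as
$\rank T\le N/\log_2N$.

We shall need three lemmas. We recall Gauss's formula
\begin{equation}\label{eq:gauss}
 \sum_{\deg u=d}\Lambda(u)=Q^d ,
\end{equation}
which expresses the factorization of $s^{Q^d}-s$. Throughout, $D$ is a
positive integer.

\begin{lemma}\label{lem:shift}
If $X$ is $Q^D$-smooth, then $X=L+X'$, where $X'$ is $D$-smooth and
\[
 \delta(X')\le\delta(X),\qquad\rho(L)\le2\delta(X),\qquad
 \rank L\le\delta(X)/D .
\]
\end{lemma}

\begin{proof}
Consider a component of $X$ whose elementary divisor $p^k$ has degree
$N>D$. Let $E$ be the least common multiple of all prime powers of degree
at most $D$ that are coprime to $p$. By \eqref{eq:gauss},
\[
 \deg E\ge Q+Q^2+\dots+Q^D-D\ge Q^D-1\ge N-1 .
\]
The irreducible factors of $E$ have degree at most $D$, and $E$ is
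divisible by the $D$-th power of a linear polynomial. Hence $E$ has
divisors of all degrees up to $\deg E$. We apply Lemma~\ref{lem:aux} with a
divisor $e$ of degree $N-1$. It splits the component into a matrix $W$ with
$\rank W\le1$ and $\delta(W)<2N$, and a $D$-smooth matrix of degree less
than $N$. There are at most $\delta(X)/D$ such components, and we take for
$L$ the sum of their matrices $W$.
\end{proof}

\begin{lemma}\label{lem:lowrank}
If $Z$ is $D$-smooth, then $\rho(Z)\le5\delta(Z)+6D\rank Z$.
\end{lemma}

\begin{proof}
We first recall the argument for \eqref{eq:old}. Let $Y$ be strictly proper
and let $eY$ be polynomial. Choose a minimal polynomial basis
$h_1,h_2,\dots$ of the column space of $eY$. By Forney (1975), every
polynomial vector $v$ of that space is a combination $\sum a_ih_i$ with
polynomials $a_i$ such that $\deg a_i+\deg h_i\le\deg v$. Hence
$eY=\sum h_ig_i^T$ with $\deg h_i+\deg g_i<\deg e$, and
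\begin{equation}\label{eq:forney}
 \rho(Y)\le\rank Y\cdot\deg e .
\end{equation}

Now let $r=\rank Z$. Since $\nu_p(Z)\le r$ for all $p$, the components of
$Z$ can be arranged in $r$ families, each with pairwise coprime elementary
divisors. We cut each family into groups of total degree less than $2D$,
such that all groups of the family but one have total degree at least $D$.
The number of groups is $m\le r+\delta(Z)/D$.

The sum of the components $\pi_-(h_iu_i^{-1}g_i^T)$ of one group equals
$\pi_-(hf^{-1}g^T)$, where $f=\prod u_i$, and $h$, $g$ solve the
congruences
\[
 h\equiv(f/u_i)\,h_i,\qquad g\equiv g_i\pmod{u_i}.
\]
We apply Lemma~\ref{lem:aux} to all groups with one and the same
irreducible $e$ of degree $2D$. This gives $Z=W_1+\dots+W_m+Y$, where
$\rank W_j\le1$, $\sum\delta(W_j)\le\delta(Z)+2Dm$, and $eY$ is polynomial.
As $\rank Y\le r+m$, it follows from \eqref{eq:forney} that
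\[
 \rho(Z)\le\delta(Z)+2Dm+2D(r+m)\le5\delta(Z)+6Dr. \qedhere
\]
\end{proof}

The next lemma explains the Hankel ranks in \eqref{eq:sigma}. They measure
how far the degree can be lowered by a perturbation of small rank. The
proof of part (b) is an approximate version of the Kalman decomposition.

\begin{lemma}\label{lem:hankel}
Let $X$ be strictly proper.

\smallskip\noindent
{\rm(a)} We have $\eta_D(X)\le2D\rank X$.

\smallskip\noindent
{\rm(b)} There is a strictly proper $Y$ with $\delta(Y)\le\eta_D(X)$ and
$\rank(X-Y)\le3\delta(X)/D$.
\end{lemma}

\begin{proof}
(a) The matrix $\Phi(z)=\sum_{i\ge0}C_{i+1}z^i$ has the same rank as $X$.
Its Smith form over $K[[z]]$ shows that multiplication by $\Phi$ modulo
$z^{2D}$ is a $K$-linear map of rank at most $2D\rank X$. That map has the
block matrix $(C_{a-b+1})_{a,b=0}^{2D-1}$, with $C_i=0$ for $i\le0$. The
rows $a=D-2+i$ and the columns $b=D-j$, $1\le i,j\le D$, form the Hankel
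matrix.

(b) Let $X=H(sI-F)^{-1}G$ be a minimal realization, of dimension $N$. Put
\[
 \mathcal R_i=\im(G,FG,\dots,F^{i-1}G),\qquad
 \mathcal N_i=\bigcap_{l<i}\ker HF^l,\qquad
 \mathcal U=\mathcal R_D\cap\mathcal N_D .
\]
The factorization of the Hankel matrix into an observability matrix and a
reachability matrix gives $\eta_D(X)=\dim\mathcal R_D/\mathcal U$. Since
$F$ maps $\mathcal R_i/\mathcal R_{i-1}$ onto
$\mathcal R_{i+1}/\mathcal R_i$, we have
$\dim\mathcal R_{D+1}/\mathcal R_D\le N/D$. By duality,
$\dim\mathcal N_D/\mathcal N_{D+1}\le N/D$. Hence the vectors
$x\in\mathcal U\cap\mathcal N_{D+1}$ with $Fx\in\mathcal R_D$ form a
subspace of codimension at most $2N/D$ in $\mathcal U$, and $F$ maps this
subspace into $\mathcal U$.

In a basis adapted to $\mathcal U\subseteq\mathcal R_D\subseteq K^N$ we
therefore have $F=(F_{ij})_{i,j=1}^3$,
\[
 G=\begin{pmatrix}G_1\\G_2\\0\end{pmatrix},\quad H=(0,H_2,H_3),\quad
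 \rank\begin{pmatrix}F_{21}\\F_{31}\end{pmatrix}\le\frac{2N}D,\quad
 \rank F_{32}\le\frac ND .
\]
Let $F_0$ arise from $F$ by replacing $F_{21},F_{31},F_{32}$ with zero.
Then
\[
 Y=H(sI-F_0)^{-1}G=H_2(sI-F_{22})^{-1}G_2
\]
has degree at most $\eta_D(X)$, and
\[
 X-Y=H(sI-F)^{-1}(F-F_0)(sI-F_0)^{-1}G
\]
has rank at most $3N/D$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fin}}]
We may assume $T\ne0$. For $j\ge1$ put $\delta_j=\delta(T_{j-1}-T_j)$. This
is the total degree of the elementary divisors with degree in
$(\tau_{j-1},\tau_j]$, so $\sum\delta_j\le\delta$.

\medskip\noindent
(1.) \emph{The lower bound.} We use the slightly faster scale $D_0=1$,
$D_{j+1}=Q^{2D_j}$. Then $D_{j+1}\ge4D_j$, and
\begin{equation}\label{eq:scales}
 \tau_j\le D_j\le\tau_{j+2}/4 .
\end{equation}
The second inequality follows by induction from $\tau_2\ge4$ and
$Q^{4D_j}=D_{j+1}^2\ge4D_{j+1}$.

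Let $T=\sum W_i$ attain the minimum in \eqref{eq:rho}, and put
\[
 d_i=\delta(W_i),\qquad c_u=\sum_i\nu_u(W_i),\qquad
 R_j=\sum_{d_i\le D_j}d_i .
\]
Let $m_j$ be the number of terms with $d_i>D_j$. Let $j_0\ge0$ be the
largest integer with $R_{j_0}\ge2j_0\delta$. For $j>j_0$ we then have
\begin{equation}\label{eq:mj}
 m_j\le\sum_{l\ge j}\frac{R_{l+1}}{D_l}
 \le2\delta\sum_{l\ge j}\frac{l+1}{D_l}\le\frac{4(j+1)\delta}{D_j}.
\end{equation}

Fix $j>j_0$ and consider
\begin{equation}\label{eq:S}
 S=T^{>D_j}-\sum_{d_i>D_j}W_i
  =\sum_{d_i\le D_j}W_i-\bigl(T-T^{>D_j}\bigr).
\end{equation}
A pole of $S$ must occur in both expressions, and this will produce the
factor $2$. Indeed, Lemma~\ref{lem:nu} applied to each of them gives
\begin{equation}\label{eq:twice}
 2\nu_u(S)\le c_u+\nu_u\bigl(T^{>D_j}\bigr)+\nu_u\bigl(T-T^{>D_j}\bigr)
 =c_u+\nu_u(T).
\end{equation}
By the second expression in \eqref{eq:S}, $S$ is $D_j$-smooth. By the
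first, $S$ differs by a matrix of rank at most $m_j$ from $T^{>D_j}$, which
has at most $\delta/D_j$ elementary divisors. Hence
$\nu_u(S)\le m_j+\delta/D_j$ for all $u$. Because of \eqref{eq:gauss} and
$Q^{D_{j-1}}=\sqrt{D_j}$, this implies
\begin{equation}\label{eq:few}
 \sum_{\deg u\le D_{j-1}}\Lambda(u)\nu_u(S)
 \le2\sqrt{D_j}\,\bigl(m_j+\delta/D_j\bigr).
\end{equation}
On the other hand, Lemma~\ref{lem:hankel}(a) and \eqref{eq:scales} give
\begin{align}
 \delta(S)\ge\eta_{\tau_{j-1}}(S)
 &\ge\eta_{\tau_{j-1}}\bigl(T^{>D_j}\bigr)-2\tau_{j-1}m_j\notag\\
 &\ge\sigma_{j-1}-(\delta_j+\delta_{j+1}+\delta_{j+2})-2\sqrt{D_j}\,m_j .
 \label{eq:many}
\end{align}
Here we used that the elementary divisors of $T_{j-1}-T^{>D_j}$ are among
those of $T$ with degree in $(\tau_{j-1},\tau_{j+2}]$. We subtract
\eqref{eq:few} from \eqref{eq:many} and use \eqref{eq:delta},
\eqref{eq:twice} and \eqref{eq:mj}. The result is
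\begin{multline*}
 \sum_{D_{j-1}<\deg u\le D_j}\Lambda(u)\bigl(c_u+\nu_u(T)\bigr)\\
 \ge2\sigma_{j-1}-2(\delta_j+\delta_{j+1}+\delta_{j+2})
 -O\bigl(j\delta/\sqrt{D_j}\,\bigr).
\end{multline*}
Now we sum over $j>j_0$. A prime power of degree greater than $D_{j_0}$
can divide the denominator of $W_i$ only if $d_i>D_{j_0}$. So the left
sides add up to at most $\rho(T)-R_{j_0}+\delta$. Since $D_j\ge4^j$, we
obtain
\[
 \rho(T)\ge R_{j_0}+2\sum_{j\ge j_0}\sigma_j-O(\delta).
\]
Finally $R_{j_0}\ge2j_0\delta\ge2\sum_{j<j_0}\sigma_j$, which proves the
first inequality in \eqref{eq:main}.

\medskip\noindent
(2.) \emph{The upper bound.} We call $X$ a \emph{$j$-remainder of size
$x$} if $X$ is $\tau_j$-smooth and
\[
 \delta(X)\le x,\qquad
 \rank(T_j-X)\le\frac x{\tau_j}+\frac{5\delta}{\tau_{j+1}} .
\]
Put $y_j=\eta_{\tau_{j+1}}(T_j)$. Then
$y_j\le\sigma_{j+1}+\delta_{j+1}$, so
\begin{equation}\label{eq:y}
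 \sum_{j\ge0}y_j\le\sigma+\delta .
\end{equation}
There is a $j$-remainder $Y_j$ of size $y_j$. To obtain it we apply
Lemma~\ref{lem:hankel}(b) to $T_j$ with $D=\tau_{j+1}$. The resulting
matrix is $\tau_l$-smooth for some $l>j$, and we apply
Lemma~\ref{lem:shift} successively with $D=\tau_{l-1},\dots,\tau_j$. Since
$\tau_{i+1}\ge2\tau_i$, the ranks of all corrections add up to at most
$3\delta/\tau_{j+1}+2\delta/\tau_{j+1}+y_j/\tau_j$.

Let $0<\varepsilon\le1$. By descending induction we construct
$j$-remainders $X_j$ of sizes $x_j$ with
\begin{equation}\label{eq:x}
 x_j\le\delta(T_j),\qquad x_j\le(1+\varepsilon)y_j .
\end{equation}
For $j=\log^*\delta$ we have $T_j=0$, and we take $X_j=0$, $x_j=0$. Suppose
$X_{j+1}$ is given, and put
\[
 z_j=x_{j+1}+\delta_{j+1}\le\delta(T_j).
\]
The matrix $X_{j+1}+T_j-T_{j+1}$ is $\tau_{j+1}$-smooth of degree at most
$z_j$. We write it as $L+X'$ according to Lemma~\ref{lem:shift} with
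$D=\tau_j$. Then $T_j-X'=(T_{j+1}-X_{j+1})+L$, and therefore
\begin{align}
 \rho(T_j-X')&\le\rho(T_{j+1}-X_{j+1})+2z_j,\label{eq:step}\\
 \rank(T_j-X')&\le\frac{z_j}{\tau_j}+\frac{\delta}{\tau_{j+1}}
   +\frac{5\delta}{\tau_{j+2}}.\notag
\end{align}
Thus $X'$ is a $j$-remainder of size $z_j$.

If $z_j\le(1+\varepsilon)y_j$, we set $X_j=X'$ and $x_j=z_j$. Otherwise we
call $j$ \emph{exceptional} and set $X_j=Y_j$ and $x_j=y_j$. In both cases
\eqref{eq:x} holds. For exceptional $j$ the matrix $X'-Y_j$ is
$\tau_j$-smooth, its degree is at most $2z_j$, and its rank is at most
$2z_j/\tau_j+10\delta/\tau_{j+1}$. By Lemma~\ref{lem:lowrank},
\begin{equation}\label{eq:exc}
 \rho(T_j-X_j)\le\rho(T_j-X')+22z_j+60\,\delta\,\tau_j/\tau_{j+1}.
\end{equation}

The numbers $z_j-x_j=x_{j+1}-x_j+\delta_{j+1}$ are nonnegative, and their
sum is at most $\delta$. For exceptional $j$ we have
$z_j-x_j\ge\varepsilon z_j/2$. So the sum of $z_j$ over the exceptional $j$
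is at most $2\delta/\varepsilon$. By \eqref{eq:y} and \eqref{eq:x}, the sum
of all $z_j$ is at most $(1+\varepsilon)\sigma+3\delta$. Furthermore
$\sum\tau_j/\tau_{j+1}\le\sum_{i\ge1}i2^{-i}=2$. Adding up \eqref{eq:step}
and \eqref{eq:exc} we get
\[
 \rho(T_0-X_0)\le2(1+\varepsilon)\sigma+O(\delta/\varepsilon).
\]
The remaining matrix $T-T_0+X_0$ is $1$-smooth of degree at most $\delta$,
so \eqref{eq:gilbert} applies to it. We choose
$\varepsilon=\sqrt{\delta/\sigma}$ if $\sigma\ge\delta$, and
$\varepsilon=1$ otherwise. This gives the second inequality in
\eqref{eq:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:fin}}]
(a) In a minimal realization of a resolvent the matrices $G$ and $H$ are
invertible. Hence the first Markov parameter of $T_j$ has rank
$\delta(T_j)$. So $\sigma_j=\delta(T_j)$ and $\sigma=\sum N_i\log^*N_i$,
and the lower bound follows from \eqref{eq:main}. For the upper bound we
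apply Lemma~\ref{lem:shift} $\log^*N_i$ times to the $i$-th component and
then use \eqref{eq:gilbert}. This gives
$\rho(T)\le2\sum N_i\log^*N_i+N$.

(b) Let $j=\log^*(N/r)$ and $i=\max(j-1,0)$, so that $\tau_i\le N/r$. After
at most $\log^*N-j+1$ applications of Lemma~\ref{lem:shift}, each at a cost
of at most $2N$, we are left with a $\tau_i$-smooth matrix of degree at
most $N$ and rank at most $r+2N/\tau_i$. By Lemma~\ref{lem:lowrank} its
rank one degree is at most $23N$.

For the converse let $F=C(p)$ with $p$ irreducible of degree $N$. Let
$a=\lceil N/r\rceil$ and $0\ne v\in K^N$. Let $G$ have the columns
$F^{la}v$ and let $H$ have the rows $v^TF^{la}$, $0\le l<r$. In the
notation of the proof of Lemma~\ref{lem:hankel} we have
$\mathcal R_a=K^N$ and $\mathcal N_a=0$. Since $a\le\tau_j$, the
$r\times r$ matrix $T=H(sI-F)^{-1}G$ has degree $N$ and satisfies
$\sigma_l=N$ for $j\le l<\log^*N$. Now apply \eqref{eq:main}.
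\end{proof}

The lower bound does not depend on the precise form of \eqref{eq:rho}.
Suppose that summands of rank at most $\kappa$ are admitted. Then part (1.)
of the proof applies with $\kappa m_j$ in place of $m_j$ in \eqref{eq:few}
and \eqref{eq:many}, and the total degree is at least
$2\sigma-O(\kappa\delta)$. The strictly proper part of a proper matrix of
rank one has rank at most two. Hence Theorem~\ref{thm:fin} remains true if
the summands may have a feedthrough term, even if a constant matrix may be
added at no cost.

We do not know whether the term $\sqrt{\delta\sigma}$ in \eqref{eq:main}
can always be dropped. Over an infinite field the exact value of $\rho(T)$
for general $T$ with $\rank T<\delta(T)$ also remains open.

\section{An example}

We consider $T=(sI-C(p))^{-1}$ for an irreducible $p$, first over a field
that is large enough for Theorem~\ref{thm:large} and then over one that is
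not.

\medskip\noindent
(1.) \underline{$K=\mathbb Z_5$, $p=s^3+3s^2+s+1$}

\smallskip\noindent
This polynomial occurs in the example of Ito, Schmale and Wimmer (2001).
By their Lemma~4.2 we have $T=\pi_-(hp^{-1}g^T)$, where
\[
 C(p)=\begin{pmatrix}0&1&0\\0&0&1\\4&4&2\end{pmatrix},\qquad
 h=\begin{pmatrix}1\\s\\s^2\end{pmatrix},\qquad
 g=\begin{pmatrix}s^2+3s+1\\s+3\\1\end{pmatrix}.
\]
We choose $e=s(s-1)$ in Lemma~\ref{lem:aux} and obtain
\[
 W=\begin{pmatrix}s^2+4s\\s^2+4s+4\\s^2+3s+4\end{pmatrix}
 \frac1{s(s-1)p}\begin{pmatrix}s^2+3s+1\\s+3\\1\end{pmatrix}^T .
\]
Removing the poles at $0$ and $1$ gives
\[
 T=W+\begin{pmatrix}0\\4\\4\end{pmatrix}\frac1s
 \begin{pmatrix}1\\3\\1\end{pmatrix}^T
 +\begin{pmatrix}0\\1\\2\end{pmatrix}\frac1{s-1}
 \begin{pmatrix}0\\4\\1\end{pmatrix}^T .
\]
The total degree is $5+1+1=7$, which is optimal by
Theorem~\ref{thm:large}. The bound \eqref{eq:old} is $9$.

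\medskip\noindent
(2.) \underline{$K=\mathbb Z_2$, $p=s^4+s+1$}

\smallskip\noindent
We first note that for any irreducible $p$ of degree $n\ge3$ the value
$\rho(T)=3n-2$ requires $|K|\ge n-1$. Take a decomposition of total degree
$3n-2$. It has at least $n$ terms. Suppose two of them have a pole at $p$.
Then both have denominator $p$, and the other terms have degree one. The
sum of the latter has no pole at all and is zero, contrary to
$\rank T\ge3$.

So exactly one term $W$ has a pole at $p$. The matrix $Y=T-W$ has no pole
at $p$, and $\nu_u(Y)=\nu_u(W)\le1$ for $u$ coprime to $p$. Moreover
$\delta(Y)\ge\rank Y\ge n-1$. Hence $\delta(W)\ge2n-1$, and all other
terms have degree one. Thus $Y$ has at least $n-1$ distinct poles in $K$.

In the present case this argument and \eqref{eq:low} give $\rho(T)>10$.
Lemma~\ref{lem:aux} with $e=s^2(s+1)$ yields $\delta(W)\le7$, and
\eqref{eq:up} yields $\rho(Y)\le\omega(s^2)+\omega(s+1)=4$. Therefore
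$\rho(T)=11$.

\bigskip\medskip
\noindent{\bf References}

\rf
{\sc Bart, H., Gohberg, I., Kaashoek, M.A.}, and {\sc Ran, A.C.M.}, 2008,
{\em Factorization of Matrix and Operator Functions: The State Space
Method} (Basel: Birkh\"auser).

\rf
{\sc Coppel, W.A.}, 1974, Matrices of rational functions.
{\em Bull.\ Austral.\ Math.\ Soc.}, {\bf 11}, 89--113.

\rf
{\sc Dmytryshyn, A., Dopico, F.M.}, and {\sc Van Dooren, P.}, 2023,
Minimal rank factorizations of polynomial matrices. Preprint.

\rf
{\sc Forney, G.D.}, Jr., 1975, Minimal bases of rational vector spaces,
with applications to multivariable linear systems.
{\em SIAM J.\ Control}, {\bf 13}, 493--520.

\rf
{\sc Gilbert, E.G.}, 1963, Controllability and observability in
multivariable control systems. {\em SIAM J.\ Control}, {\bf 1}, 128--151.

\rf
{\sc Ho, B.L.}, and {\sc Kalman, R.E.}, 1966, Effective construction of
linear state variable models from input/output functions.
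{\em Regelungstechnik}, {\bf 14}, 545--548.

\rf
{\sc Ito, N., Schmale, W.}, and {\sc Wimmer, H.K.}, 2001, Minimal state
space realizations in Jacobson normal form. arXiv:1601.00823.

\rf
{\sc Kailath, T.}, 1980, {\em Linear Systems} (Englewood Cliffs: Prentice
Hall).

\rf
{\sc Kalman, R.E.}, 1965, Irreducible realizations and the degree of a
rational matrix. {\em J.\ Soc.\ Ind.\ Appl.\ Math.}, {\bf 13}, 520--544.

\rf
{\sc Lempel, A., Seroussi, G.}, and {\sc Winograd, S.}, 1983, On the
complexity of multiplication in finite fields.
{\em Theoret.\ Comput.\ Sci.}, {\bf 22}, 285--296.

\rf
{\sc Pudl\'ak, P.}, 1994, Communication in bounded depth circuits.
{\em Combinatorica}, {\bf 14}, 203--216.

\rf
{\sc Zuidwijk, R.A.}, 1997, Quasicomplete factorizations of rational
matrix functions. {\em Integral Equations Operator Theory}, {\bf 27},
111--124.

\end{document}
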